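\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\en}{\mathfrak{e}}

\title{The turnpike property in the singular limit of a controlled nonlocal Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal control problems with quadratic cost for $N\le\infty$ agents on the line whose interaction kernel is an even approximation of the Dirac mass, of width $\eps$. If a power of the kernel with exponent less than one is convex on the half-line, we prove a global exponential turnpike inequality. Its constants are explicit and independent of $N$ and $\eps$, and the initial state enters only through the cost of holding it at rest. For kernels that are positive at the origin and satisfy mild regularity and decay conditions, we show without convexity that the turnpike, in time average, becomes a semicircle law as $\eps\to0$ and $N\eps\to\infty$. It is the optimal steady state of the controlled Burgers equation if and only if the kernel is positive definite. In dimension $d\ge2$, for positive definite kernels, small $\eps$ and large $N\eps^d$, the analogous particle problem has no steady turnpike.
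\end{abstract}

{\bf Keywords.} Turnpike property, mean-field control, nonlocal conservation laws, singular limit

{\bf AMS Classification.} 49J20, 49Q22, 35L65, 93C20

\section{Introduction}\label{sec:intro}

Nonlocal transport equations have two common uses. They describe large systems of interacting agents, and they regularize conservation laws. In the second use the interaction kernel shrinks to a Dirac mass. This singular limit is delicate: for even kernels and nonnegative data, solutions need not converge strongly in $L^p$, $p>1$, to the entropy solution \cite{CCS}. For optimal control problems on a fixed time horizon, the limit has been studied in \cite{FHN,KPR}.

On long horizons one expects a turnpike property, which means that optimal trajectories stay near an optimal steady state for most of the time, see \cite{FG,TZ}. Gugat, Herty and Segala \cite{GHS} studied this property for
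\begin{equation}\label{eq:pde}
\partial_t\mu+\partial_x\bigl((P*\mu+u)\,\mu\bigr)=0,\qquad \mu(0)=\mu^0,
\end{equation}
and for the underlying system of $N$ particles, with estimates that are uniform in $N$. They point out that \eqref{eq:pde} also arises as a nonlocal regularization of a balance law. Their analysis, however, assumes $P(0)=0$. A consensus can then rest at no cost, and the turnpike is a Dirac mass. The usual regularizing kernels are instead largest at the origin. We therefore ask: \emph{is there a turnpike for such kernels, and does it survive the singular limit?}

To be specific, we take $P=\eta_\eps:=\eps^{-1}\eta(\cdot/\eps)$, where $\eta$ is an even probability density on $\R$ with $\eta(0)>0$, and we minimize
\begin{equation}\label{eq:cost}
\int_0^T f(\mu(t),u(t))\,dt,\qquad f(\mu,u)=\int_\R\bigl(x^2+u(x)^2\bigr)\,d\mu(x).
\end{equation}
This is the model cost of \cite{GHS}. A different target, control weight or mass of the kernel can be removed by an affine change of $t$ and $x$. The formal limit of \eqref{eq:pde} is the controlled Burgers equation
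\begin{equation}\label{eq:burgers}
\partial_t\rho+\partial_x(\rho^2+u\rho)=0 .
\end{equation}
Holding a consensus at rest now costs at least $\eta(0)^2/\eps^2$ per unit time, so for small $\eps$ the agents have to spread out. We prove three results, the first two under the standing assumption (P) of Section \ref{sec:ocp}.

\begin{itemize}
\item If $\eta^{1/p}$ is convex on $[0,\infty)$ for some $p\in(1,2]$, an exponential turnpike inequality holds for all $N\le\infty$, all $\eps>0$ and all initial states. Its rate is independent of $N$ and $\eps$, and its prefactor is a fixed multiple of the static cost of the initial state (Theorem \ref{thm:exp}).
\item Without convexity, the optimal states approach a semicircle law in time average as $T\to\infty$, $\eps\to0$ and $N\eps\to\infty$, if the static cost of the initial state stays bounded. The radius is the one predicted by \eqref{eq:burgers} exactly when the Fourier transform $\hat\eta$ is nonnegative. Otherwise it is strictly smaller (Theorem \ref{thm:limit}).
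\item In dimension $d\ge2$, if $\hat\eta\ge0$, $\eps$ is small and $N\eps^d$ is large, circulating particles perform better than every steady configuration, by a margin independent of $N$ and $\eps$ (Theorem \ref{thm:fail}).
\end{itemize}

The closest earlier results are the following. Herty and Zhou \cite{HZ} obtain exponential estimates in the setting of \cite{GHS}. They also assume $P(0)=0$, and their constants depend on the Lipschitz constant of $P$, which here is of order $\eps^{-2}$. Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} allow general steady states. Their theorems are local, and require twice differentiable data and hypotheses on the Hessian of the Hamiltonian. Turnpike estimates that are uniform in a singular limit are proved in \cite{HZu} for linear parabolic equations, and the viscous Burgers equation is treated in \cite{TZZ}. We know of no earlier turnpike result that is uniform in the nonlocal-to-local limit.

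We follow the scheme of \cite{G,GHS}, which combines strict dissipativity with cheap control; see also \cite{EGPZ,HZ} for the passage to exponential rates. We use displacement convexity \cite{McC} and the known fact that on the line it only requires convexity of the kernel on a half-line \cite{Bl,CFP}. The main new step is Lemma \ref{lem:cheap}, a cheap control estimate in which the Lipschitz constant of $P$ does not appear.

Section \ref{sec:ocp} puts the particle and the mean-field problem in a common form, and Section \ref{sec:static} concerns the static problem. Sections \ref{sec:diss} and \ref{sec:cheap} establish dissipativity and cheap control. The three theorems are proved in Section \ref{sec:turnpike}.

\section{The optimal control problem for particles and measures}\label{sec:ocp}

We use two assumptions on the kernel.
\begin{itemize}
\item[(P)] The function $\eta:\R\to[0,\infty)$ is even, continuous and of bounded variation, with $\int\eta=1$, $\eta(0)>0$ and $\eta(x)\le C_\eta/(1+x^2)$.
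\item[(C)] For some $p\in(1,2]$, the function $\eta^{1/p}$ is convex on $[0,\infty)$.
\end{itemize}
Assumption (P) is in force up to Section \ref{sec:fail}, whereas (C) is used only where stated. Under (C), the kernel $\eta$ is convex and nonincreasing on $[0,\infty)$. Examples are $\frac12e^{-|x|}$ and the normalized kernels $(1-|x|)_+^m$ with $m>1$. The letter $C$ denotes constants that depend only on $\eta$.

For $N<\infty$ the dynamics and the running cost are
\begin{equation}\label{eq:ode}
\psi_k'=\frac1N\sum_{i=1}^NP(\psi_i-\psi_k)+u_k,\qquad
f=\frac1N\sum_{k=1}^N\bigl(|\psi_k|^2+|u_k|^2\bigr),
\end{equation}
with $u_k\in L^2(0,T)$, and $\mu=\frac1N\sum_k\delta_{\psi_k}$ is the empirical measure. For $N=\infty$ we minimize \eqref{eq:cost} over all narrowly continuous distributional solutions of \eqref{eq:pde} with values in the probability measures, where $u$ is a Borel function and $\mu^0$ has finite second moment. No Lipschitz bound is imposed on $u$. In both cases the terminal state is free and $\V(T)$ denotes the optimal value.

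We represent $\mu$ by its quantile function $X\in L^2(0,1)$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of this space. The distance between two quantile functions is the Wasserstein distance $\W_2$ between the measures. Let $\K_\infty$ be the closed convex cone of nondecreasing functions in $L^2(0,1)$. Let $\K_N$ consist of those that are constant on each interval $(\frac{k-1}N,\frac kN)$. Set
\[
k_X(a,b)=\eta_\eps\bigl(X(a)-X(b)\bigr),\qquad F(X)(a)=\int_0^1k_X(a,b)\,db .
\]
The static problem is
\[
\lambda=\lambda_{N,\eps}:=\min_{X\in\K_N}E(X),\qquad E(X)=\|X\|^2+\|F(X)\|^2 .
\]
Thus the \emph{static cost} $E(X)=\int(x^2+(\eta_\eps*\mu)^2)\,d\mu$ is the cost per unit time of holding $\mu$ at rest.

\begin{lemma}\label{lem:quantile}
For $N\le\infty$, the control problem is equivalent to minimizing
\[
\int_0^T\bigl(\|X\|^2+\|u\|^2\bigr)\,dt,\qquad u:=X'-F(X),
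\]
over all $X\in H^1(0,T;L^2(0,1))$ with values in $\K_N$ and $X(0)=X^0$. The dynamic and the static problem have solutions.
\end{lemma}

\begin{proof}
For $N<\infty$, sort the particles at each time. The sorted trajectories are in $H^1$. The cost is unchanged, because two $H^1$ functions have the same derivative almost everywhere on the set where they agree.

For $N=\infty$, a solution of finite cost has a velocity $w=\eta_\eps*\mu+u$ in $L^2(d\mu\,dt)$. It is therefore absolutely continuous for $\W_2$ with square integrable speed \cite[Theorem 8.3.1]{AGS}, which means $X\in H^1$. Now let $X$ be any $H^1$ curve in $\K_\infty$. On an interval where $X(t)$ is constant, the forward difference quotients in time are nondecreasing in $a$ and the backward ones are nonincreasing. So for almost every $t$ the function $X'(t)$ is constant on all such intervals. Hence $X'=\tilde w(t,X)$ for some $\tilde w$, and $\partial_t\mu+\partial_x(\tilde w\mu)=0$ by the chain rule. On the line an integrable flux is determined by its derivative, so $\tilde w$ is the only admissible velocity for $\mu$. This proves the equivalence.

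Since $F$ is bounded, a minimizing sequence has a subsequence $X_n$ that converges weakly in $H^1$, and then $X_n(t)\rightharpoonup X(t)\in\K_N$ for every $t$. Weakly convergent monotone functions converge almost everywhere, so $F(X_n)\to F(X)$ strongly by dominated convergence. Weak lower semicontinuity shows that $X$ is optimal. The static case is the same.
\end{proof}

From now on $\bar X$ is a static minimizer, $\bar\mu_{N,\eps}$ is the corresponding measure, and
\[
q:=F(\bar X).
\]
The static control is $-q$. We have $\|q\|^2\le\lambda$, and $q>0$ almost everywhere because $\eta(0)>0$. For $X\in\K_N$ and $\theta\in[0,1]$ we write $X_\theta=\bar X+\theta(X-\bar X)$. Since $X$ and $\bar X$ are nondecreasing,
\begin{equation}\label{eq:dist}
|X_\theta(a)-X_\theta(b)|=(1-\theta)|\bar X(a)-\bar X(b)|+\theta|X(a)-X(b)| .
\end{equation}

\section{The static problem in the singular limit}\label{sec:static}

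By the \emph{singular limit} we mean $\eps\to0$ and $N\eps\to\infty$, where $N=\infty$ is allowed. Some relation between $N$ and $\eps$ is needed, since self-interaction alone gives $\lambda_{N,\eps}\ge(\eta(0)/(N\eps))^2$.

The controller may be able to slow the agents down by arranging them on the scale $\eps$. To measure this effect, let
\[
\en(\ell)=\min_\nu\iint\eta(x-y)\,d\nu(x)\,d\nu(y),\qquad c=\sup_{\ell>0}\,\ell\,\en(\ell),
\]
where $\nu$ ranges over the probability measures on $[0,\ell]$. The minimum is attained by weak compactness, and it is positive because $\eta(0)>0$. The next lemma is a form of a dichotomy known for ground states at high density, see S\"ut\H{o} \cite{S1}. We include a short proof.

\begin{lemma}\label{lem:c}
We have $0<c\le1$ and $\ell\,\en(\ell)\to c$ as $\ell\to\infty$. Moreover, $c=1$ if and only if $\hat\eta(\xi)=\int\eta(x)\cos(\xi x)\,dx\ge0$ for all $\xi$.
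\end{lemma}

\begin{proof}
Split $[0,\ell_1+\ell_2]$ into two intervals and drop their mutual interaction. This gives
\[
\en(\ell_1+\ell_2)\ge\min_m\bigl(m^2\en(\ell_1)+(1-m)^2\en(\ell_2)\bigr)=\bigl(\en(\ell_1)^{-1}+\en(\ell_2)^{-1}\bigr)^{-1}.
\]
So the nondecreasing function $1/\en$ is subadditive, and Fekete's lemma gives the convergence. The uniform measure shows that $c\le1$.

If $\hat\eta(\xi)<0$, take $\ell\in(2\pi/|\xi|)\mathbb N$ and $d\nu=\ell^{-1}(1+\cos\xi x)\,dx$ on $[0,\ell]$. Then $\eta*\nu\le\ell^{-1}(1+\hat\eta(\xi)\cos\xi x)$, and hence $c\le1+\hat\eta(\xi)/2<1$. If $\hat\eta\ge0$, the bilinear form $\iint\eta(x-y)\,d\nu\,d\nu'$ is positive semidefinite. The Cauchy--Schwarz inequality for $\nu$ and the Lebesgue measure on $[-r,\ell+r]$ gives
\begin{equation}\label{eq:CS}
\Bigl(\int_{|x|\le r}\eta\Bigr)^2\le(\ell+2r)\,\en(\ell).
\end{equation}
Letting $\ell\to\infty$ and then $r\to\infty$, we get $c\ge1$.
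\end{proof}

By P\'olya's criterion, $\hat\eta\ge0$ whenever $\eta$ is convex on $[0,\infty)$. So $c=1$ under (C). For $\eta=\frac34(1-x^2)_+$ we have $c=\frac34$: equal atoms at the integers give $c\le\frac34$, and $\eta\ge\frac34(1-|x|)_+$ gives the converse (compare \cite{S2}).

Define
\begin{equation}\label{eq:semicircle}
R^2=\frac{2\sqrt3\,c}{\pi},\qquad v(x)=\sqrt{\frac{(R^2-x^2)_+}3},\qquad d\sigma_c=\frac vc\,dx,\qquad \lambda_*=\frac{R^2}2 .
\end{equation}
Then $\sigma_c$ is the semicircle law of radius $R$, and
\[
\int v\,dx=c,\qquad\int v^3\,dx=\frac{cR^2}4,\qquad\int(x^2+v^2)\,d\sigma_c=\lambda_* .
\]

\begin{lemma}\label{lem:upper}
In the singular limit, $\limsup\lambda_{N,\eps}\le\lambda_*$.
\end{lemma}

\begin{proof}
Fix $\ell\ge1$ and a minimizer $\nu$ for $\en(\ell)$. The variations $(1-s)\nu+s\delta_x$ show that $\eta*\nu\ge\en(\ell)$ on $[0,\ell]$. Since $\int\eta*\nu\,d\nu=\en(\ell)$, equality holds on the support of $\nu$.

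Put $r=\ell^{2/3}$, $h=\eps(\ell+r)$ and $m_j=\sigma_c([jh,(j+1)h))$. Let $\nu_j$ be the image of $\nu$ under $y\mapsto jh+\eps y$, and let $\mu=\sum_jm_j\nu_j$. The supports of $\nu_i$ and $\nu_j$ are at least $\eps r|i-j|$ apart, and $m_i\le Ch$. For $x$ in the support of $\nu_j$ we obtain
\[
(\eta_\eps*\mu)(x)\le\frac{m_j\en(\ell)}\eps+\frac{Ch}{\eps r^2}\le v(x)+C\ell^{-1/3}+o(1),
\]
uniformly in $x$ as $\eps\to0$. Here we used $m_j\le h(v(x)+o(1))/c$ and $\ell\,\en(\ell)\le c$.

For $N=\infty$ let $\mu_N=\mu$. Otherwise let $\mu_N$ be the empirical measure of the quantiles of $\mu$ of orders $(k-\frac12)/N$. These points lie in the support of $\mu$, and the two distribution functions differ by at most $1/N$. Integration by parts gives $|\eta_\eps*(\mu_N-\mu)|\le\operatorname{Var}(\eta)/(N\eps)\to0$. The measures $\mu_N$ have uniformly bounded supports and converge weakly to $\sigma_c$. Hence
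\[
\limsup\lambda_{N,\eps}\le\int\bigl(x^2+(v+C\ell^{-1/3})^2\bigr)\,d\sigma_c ,
\]
and we let $\ell\to\infty$.
\end{proof}

\section{The strict dissipativity inequality}\label{sec:diss}

Since the static control is not zero, the running cost can temporarily fall below $\lambda$. Unlike in \cite{GHS}, a storage function is therefore needed.

\subsection{The strict dissipativity inequality for convex kernels}

We use a storage function that is linear in the quantile function. Define
\begin{gather*}
S(X)=2\langle q,X-\bar X\rangle,\qquad
\Phi(X)=\|X\|^2-\|\bar X\|^2+2\langle q,F(X)-q\rangle,\\
D(X,u)=\Phi(X)+\|u+q\|^2 .
\end{gather*}
Insert $u=X'-F(X)$ in the middle term of $\|u\|^2=\|u+q\|^2-2\langle q,u\rangle-\|q\|^2$. Along every trajectory this gives
\begin{equation}\label{eq:rotated}
f+\frac d{dt}S(X)=\lambda+D(X,u).
\end{equation}
For a constant trajectory the identity reads
\begin{equation}\label{eq:staticid}
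E(X)=\lambda+\Phi(X)+\|F(X)-q\|^2 .
\end{equation}
Strict dissipativity amounts to a lower bound for $\Phi$. We prove one that also contains the term
\[
H(X)=\int_0^1\!\!\int_0^1q(a)\Bigl(\sqrt{k_X(a,b)}-\sqrt{k_{\bar X}(a,b)}\Bigr)^2da\,db ,
\]
which will take the place of the Lipschitz constant of $P$.

\begin{lemma}\label{lem:diss}
Assume (C). For all $X\in\K_N$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:diss}
\Phi(X)\ge\|X-\bar X\|^2+2(p-1)H(X),\qquad\Phi(X_\theta)\le\theta\,\Phi(X).
\end{equation}
In particular, the static minimizer is unique.
\end{lemma}

\begin{proof}
Write $k=k_X$, $\bar k=k_{\bar X}$, $g=k^{1/p}$ and $\bar g=\bar k^{1/p}$. By \eqref{eq:dist} and (C), we have $k_{X_\theta}\le(\bar g+\theta(g-\bar g))^p$. Hence
\[
\lambda\le E(X_\theta)\le\|X_\theta\|^2+\Bigl\|\int_0^1\bigl(\bar g+\theta(g-\bar g)\bigr)^p\,db\Bigr\|^2,
\]
with equality at $\theta=0$. The derivative of the right-hand side at $\theta=0$ is thus nonnegative:
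\begin{equation}\label{eq:first}
2\langle\bar X,X-\bar X\rangle+2\iint q(a)\,p\,\bar g^{\,p-1}(g-\bar g)\,da\,db\ge0 .
\end{equation}
The inequality of arithmetic and geometric means with weights $2-\frac2p$ and $\frac2p-1$ gives $p\,\bar g^{\,p-1}g\le(2p-2)\sqrt{k\bar k}+(2-p)k$. Equivalently,
\[
p\,\bar g^{\,p-1}(g-\bar g)\le k-\bar k-(p-1)\bigl(\sqrt k-\sqrt{\bar k}\bigr)^2 .
\]
We insert this in \eqref{eq:first} and compare with
\[
\Phi(X)=\|X-\bar X\|^2+2\langle\bar X,X-\bar X\rangle+2\iint q(a)(k-\bar k)\,da\,db .
\]
The first inequality follows. By \eqref{eq:dist}, the convexity of $\eta$ on $[0,\infty)$ and $q\ge0$, the function $\theta\mapsto\Phi(X_\theta)$ is convex. It vanishes at $0$, which gives the second inequality. Uniqueness follows from \eqref{eq:staticid}.
\end{proof}

\begin{remark}
Assume (C). Since $\K_N\subset\K_\infty$, the case $N=\infty$ of \eqref{eq:staticid} and \eqref{eq:diss} gives $\W_2(\bar\mu_{N,\eps},\bar\mu_{\infty,\eps})^2\le\lambda_{N,\eps}-\lambda_{\infty,\eps}$. For fixed $\eps$ the right-hand side tends to zero as $N\to\infty$, because $E$ is continuous on $L^2(0,1)$.
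\end{remark}

\subsection{The strict dissipativity inequality in the singular limit}

Without (C) we obtain dissipativity up to a small error. The storage function is $\int\phi\,d\mu$ with $\phi(x)=2\int_{-\infty}^xv$, so that $0\le\phi\le2c$.

\begin{lemma}\label{lem:disslimit}
There are $\eps_0,\kappa>0$ and a function $\omega$ with $\omega(\eps)\to0$ as $\eps\to0$, all depending only on $\eta$, with the following property. For $\eps\le\eps_0$ and $N\le\infty$, every trajectory satisfies, for almost every $t$,
\[
f+\frac d{dt}\int\phi\,d\mu\ge\lambda_*-\omega(\eps)+\kappa\,\W_1(\mu,\sigma_c)^2+\int(u+v)^2\,d\mu .
\]
\end{lemma}

\begin{proof}
Let $A=\int(x^2-R^2)_+\,d\mu$. Since $x^2=R^2-3v^2+(x^2-R^2)_+$, we have
\begin{equation}\label{eq:euler}
f+\frac d{dt}\int\phi\,d\mu=R^2+A+\int(u+v)^2d\mu+\int\bigl(2v\,\eta_\eps*\mu-4v^2\bigr)\,d\mu .
\end{equation}
Divide $[-R,R]$ into $n=\lceil\eps^{-1/2}\rceil$ consecutive intervals $I_j$ of length $h=2R/n$. Put $m_j=\mu(I_j)$, $v_j=\inf_{I_j}v$ and $c_\eps=(h/\eps)\,\en(h/\eps)$. By Lemma \ref{lem:c}, $c_\eps\to c$. We choose $\eps_0$ so that $c_\eps\ge c/2$ and $n\ge3$. All terms $o(1)$ below are independent of $\mu$.

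The definition of $\en$ gives $\int_{I_j}\eta_\eps*\mu\,d\mu\ge c_\eps m_j^2/h$. Also $v^2\le v_j^2+Rh$ on $I_j$. So the last integral in \eqref{eq:euler} is at least
\[
\sum_j\Bigl(\frac{2c_\eps v_jm_j^2}h-4v_j^2m_j\Bigr)-4Rh=2c_\eps Q-\frac2{c_\eps}\sum_jhv_j^3-4Rh,
\]
where $Q=\sum_j\frac{v_j}h\bigl(m_j-hv_j/c_\eps\bigr)^2$. Since $\sum_jhv_j^3\le cR^2/4$, we arrive at
\begin{equation}\label{eq:AQ}
f+\frac d{dt}\int\phi\,d\mu\ge\lambda_*-o(1)+A+cQ+\int(u+v)^2d\mu .
\end{equation}

It remains to bound $\W_1$ in terms of $A$ and $Q$. For $1<j<n$, each of the factors $R\pm x$ varies by at most a factor $2$ on $I_j$. Hence $v\le2v_j$ there, and
\[
\sum_{1<j<n}\frac h{v_j}\le2\int_{-R}^R\frac{dx}v=2\sqrt3\,\pi .
\]
Moreover $v_1=v_n=0$ and $\sum_j|\sigma_c(I_j)-hv_j/c_\eps|=o(1)$. The Cauchy--Schwarz inequality now gives
\[
M:=\sum_j\bigl(\sigma_c(I_j)-m_j\bigr)_+\le\bigl(2\sqrt3\,\pi Q\bigr)^{1/2}+o(1).
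\]
Couple $\mu$ and $\sigma_c$ by matching the mass $\min\{m_j,\sigma_c(I_j)\}$ inside each $I_j$. The remaining mass is $M$, and a remaining point $x$ moves by at most $2R+(|x|-R)_+$. As $(|x|-R)_+^2\le(x^2-R^2)_+$, we get $\W_1(\mu,\sigma_c)\le h+2RM+A^{1/2}$. Thus $\W_1(\mu,\sigma_c)^2\le C(A+cQ)+o(1)$, and \eqref{eq:AQ} yields the claim.
\end{proof}

\begin{remark}\label{rem:burgers}
For \eqref{eq:burgers}, take $c=1$ and replace $\eta_\eps*\mu$ by $\rho$ in \eqref{eq:euler}. The last integral becomes $2\int v(\rho-v)^2dx-R^2/2$. In particular $\sigma_1$ is the unique minimizer of the static cost $\int(x^2\rho+\rho^3)\,dx$ of the controlled Burgers equation.
\end{remark}

\section{The cheap control condition}\label{sec:cheap}

\subsection{The cheap control condition for convex kernels}

We want to steer $X$ to $\bar X$ so that $\int D\,dt$ is at most a fixed multiple of $\Phi(X)$. Assume (C), fix $r>0$ with $\eta(r)>0$, and set
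\begin{equation}\label{eq:C0}
K=\frac{2\eta(0)+1/r}{\eta(r)},\qquad\mathcal C_0=4+\frac{8K}{p-1}.
\end{equation}
For $\eta=\frac12e^{-|x|}$, the choice $p=2$, $r=1$ gives $\mathcal C_0=4+32e<91$. The following covering estimate is a dilated version of one used by Karper, Mellet and Trivisa for flocking models \cite{KMT}.

\begin{lemma}\label{lem:cover}
Assume (C). For every probability measure $\mu$, every $x\in\R$ and $0<s\le1$,
\[
\int\frac{\eta_\eps(s(x-y))}{(\eta_\eps*\mu)(y)}\,d\mu(y)\le\frac Ks .
\]
\end{lemma}

\begin{proof}
Let $I_n=x+r\eps[n,n+1)$ for $n\in\mathbb Z$. On $I_n$ the denominator is at least $\eps^{-1}\eta(r)\mu(I_n)$, and the numerator is at most $\eps^{-1}\eta(sr\min\{|n|,|n+1|\})$. So the integral is at most
\[
\frac2{\eta(r)}\sum_{n\ge0}\eta(srn)\le\frac2{\eta(r)}\Bigl(\eta(0)+\frac1{2sr}\Bigr)\le\frac Ks .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cheap}
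Assume (C) and let $X\in\K_N$. There are trajectories in $\K_N$ on $[0,1]$, one from $X$ to $\bar X$ and one from $\bar X$ to $X$, each of which satisfies
\[
\int_0^1D\,dt\le\mathcal C_0\,\Phi(X).
\]
\end{lemma}

\begin{proof}
Let $0\le\theta<1$, $k_\theta=k_{X_\theta}$ and $\bar k=k_{\bar X}$. By the Cauchy--Schwarz inequality,
\[
|F(X_\theta)(a)-q(a)|^2\le\int_0^1q(b)\bigl(\sqrt{k_\theta}-\sqrt{\bar k}\bigr)^2db\;\int_0^1\frac{\bigl(\sqrt{k_\theta}+\sqrt{\bar k}\bigr)^2}{q(b)}\,db .
\]
By \eqref{eq:dist}, both $k_\theta$ and $\bar k$ are at most $\eta_\eps((1-\theta)(\bar X(a)-\bar X(b)))$. Lemma \ref{lem:cover}, applied to $\bar\mu_{N,\eps}$, bounds the second factor by $4K/(1-\theta)$. Since $\eta$ is even, $k_\theta$ and $\bar k$ are symmetric in $(a,b)$, so the integral of the first factor over $a$ is $H(X_\theta)$. Using both parts of \eqref{eq:diss}, we find
\begin{equation}\label{eq:key}
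\|F(X_\theta)-q\|^2\le\frac{4K}{1-\theta}H(X_\theta)\le\frac{2K}{p-1}\,\frac\theta{1-\theta}\,\Phi(X).
\end{equation}

This bound is not integrable at $\theta=1$, so we leave $X$ quickly and choose $\theta(t)=1-t^{2/3}$. Then
\[
\int_0^1\theta\,dt=\frac25,\qquad\int_0^1(\theta')^2\,dt=\frac43,\qquad\int_0^1\frac\theta{1-\theta}\,dt=2 .
\]
The control of the trajectory $t\mapsto X_{\theta(t)}$ satisfies $u+q=\theta'(X-\bar X)-(F(X_\theta)-q)$. By \eqref{eq:diss} and \eqref{eq:key},
\[
\int_0^1D\,dt\le\Phi(X)\int_0^1\Bigl(\theta+2(\theta')^2+\frac{4K}{p-1}\,\frac\theta{1-\theta}\Bigr)dt\le\mathcal C_0\,\Phi(X).
\]
The same estimate holds for $t\mapsto X_{\theta(1-t)}$.
\end{proof}

\subsection{The cheap control condition for general kernels}

\begin{lemma}\label{lem:cheapgen}
For all $N\le\infty$, $\eps>0$ and $T\ge1$, we have $\V(T)\le\lambda_{N,\eps}T+C\,E(X^0)$.
\end{lemma}

\begin{proof}
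Let $\zeta(x)=C_\eta/(1+x^2)$, and define $F^\zeta$ like $F$ with $\zeta$ in place of $\eta$. We first show that $\|F^\zeta(X)\|\le C\|F(X)\|$ for every $X$. Choose $r>0$ with $\eta\ge\eta(0)/2$ on $[-r,r]$, and let $m_j$ be the mass of the interval $r\eps[j,j+1)$. Then
\[
\|F(X)\|^2\ge\frac{\eta(0)^2}{4\eps^2}\sum_jm_j^3 .
\]
With $\alpha_i=\zeta(r(|i|-1)_+)$, the inequalities of H\"older and Young give
\[
\|F^\zeta(X)\|^2\le\frac1{\eps^2}\sum_jm_j\Bigl(\sum_i\alpha_{j-i}m_i\Bigr)^2\le\frac{\|\alpha\|_{\ell^1}^2}{\eps^2}\sum_jm_j^3 ,
\]
which proves the comparison.

Now take $X=X^0$. Since $\zeta$ decreases on $[0,\infty)$, \eqref{eq:dist} implies $F(X_\theta)\le F^\zeta(X^0)+F^\zeta(\bar X)$. Running through the segment from $X^0$ to $\bar X$ at constant speed in unit time thus costs at most $C(E(X^0)+\lambda)\le2C\,E(X^0)$. Staying at $\bar X$ afterwards costs $\lambda(T-1)$.
\end{proof}

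\section{On the turnpike property and its limits}\label{sec:turnpike}

\subsection{The exponential turnpike inequality for convex kernels}

\begin{theorem}\label{thm:exp}
Assume (P) and (C), and let $\mathcal C_0$ be as in \eqref{eq:C0}. Let $N\le\infty$, $\eps>0$, $T\ge3$ and $X^0\in\K_N$. Every optimal pair $(\hat X,\hat u)$ satisfies
\begin{equation}\label{eq:interior}
\int_s^{T-1-s}\bigl(\|\hat X-\bar X\|^2+\|\hat u+q\|^2\bigr)\,dt\le\mathcal C_0\,E(X^0)\,e^{-s/\mathcal C_0}
\end{equation}
for $0\le s\le(T-3)/2$. For $1\le t\le T-2$, the corresponding measure satisfies
\begin{equation}\label{eq:pointwise}
\W_2\bigl(\hat\mu(t),\bar\mu_{N,\eps}\bigr)^2\le\frac{10\,\mathcal C_0}{p-1}\,E(X^0)\,e^{-\min\{t-1,\;T-2-t\}/\mathcal C_0}.
\end{equation}
\end{theorem}

\begin{proof}
Write $Z=\hat X-\bar X$ and $D(t)=D(\hat X(t),\hat u(t))$. By Lemma \ref{lem:diss}, $D\ge\|Z\|^2+\|\hat u+q\|^2$.

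\emph{Step 1: a bound independent of $T$.} One competitor moves to $\bar X$ as in Lemma \ref{lem:cheap} and stays there. By \eqref{eq:rotated},
\[
\V(T)\le\lambda T+S(X^0)+\mathcal C_0\Phi(X^0).
\]
Let $\chi(t)=\min\{1,(T-t)^2\}$. Since $f\ge0$, integration by parts in \eqref{eq:rotated} gives
\[
\V(T)\ge\int_0^T\chi f\,dt=\lambda\Bigl(T-\frac23\Bigr)+S(X^0)+\int_0^T\chi D\,dt+\int_{T-1}^T\chi'S(\hat X)\,dt .
\]
On $[T-1,T]$ we have $|\chi'S(\hat X)|\le4(T-t)\|q\|\|Z\|\le\chi D+4\lambda$. Therefore
\[
\int_0^{T-1}D\,dt\le\mathcal C_0\Phi(X^0)+5\lambda\le\mathcal C_0E(X^0),
\]
where we used \eqref{eq:staticid} and $\mathcal C_0\ge5$.

\emph{Step 2: interior decay.} Let $I(s)=\int_s^{T-1-s}D\,dt$. For $s\le(T-3)/2$ the interval of integration has length at least $2$. On this interval we replace $\hat X$ by the trajectory that goes to $\bar X$, waits, and returns to $\hat X(T-1-s)$, using Lemma \ref{lem:cheap} twice. The end points are the same, so the storage terms in \eqref{eq:rotated} cancel. Optimality gives, for almost every $s$,
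\[
I(s)\le\mathcal C_0\bigl(\Phi(\hat X(s))+\Phi(\hat X(T-1-s))\bigr)\le-\mathcal C_0I'(s).
\]
Hence $I(s)\le\mathcal C_0E(X^0)e^{-s/\mathcal C_0}$, which proves \eqref{eq:interior}.

\emph{Step 3: the pointwise bound.} A one-sided estimate for $Z'$ is enough. With $k=k_{\hat X}$ and $\bar k=k_{\bar X}$, we have $\bar k-k\le2\sqrt{\bar k}\,(\sqrt{\bar k}-\sqrt k)$. We integrate in $b$ and use the Cauchy--Schwarz inequality and $\int\bar k\,db=q(a)$. This yields
\[
\bigl\|(q-F(\hat X))_+\bigr\|^2\le4H(\hat X)\le\frac2{p-1}\Phi(\hat X).
\]
Thus $Z'=(\hat u+q)+(F(\hat X)-q)\ge-w$, where $w=|\hat u+q|+(q-F(\hat X))_+$ satisfies $\|w\|^2\le4D/(p-1)$. For $t-1<t_1<t<t_2<t+1$ it follows that
\[
Z(t_1)-\int_{t-1}^tw\,d\tau\le Z(t)\le Z(t_2)+\int_t^{t+1}w\,d\tau
\]
almost everywhere on $(0,1)$. Averaging over $t_1$ and $t_2$ and using Jensen's inequality, we obtain
\[
\|Z(t)\|^2\le\int_{t-1}^{t+1}\bigl\||Z|+w\bigr\|^2d\tau\le\frac{10}{p-1}\int_{t-1}^{t+1}D\,d\tau .
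\]
The last integral is at most $I(s)$ with $s=\min\{t-1,T-2-t\}$.
\end{proof}

\begin{remark}
Suppose that $\mu^0(I)\le M\eps$ for all intervals $I$ of length $\eps$. Then $E(X^0)\le\|X^0\|^2+CM^2$. So the right-hand sides in Theorem \ref{thm:exp} are uniform in $N$ and $\eps$ for a bounded, compactly supported initial density and for its quantile discretizations with $N\eps\ge1$. For arbitrary data $E(X^0)\le\|X^0\|^2+C\eps^{-2}$, and the extra term lengthens the boundary layers by at most $O(\log(1/\eps))$.
\end{remark}

\subsection{The turnpike inequality in the singular limit}

\begin{theorem}\label{thm:limit}
Assume (P), and let $v$ and $\sigma_c$ be as in \eqref{eq:semicircle}. As $\eps\to0$ and $N\eps\to\infty$,
\[
\lambda_{N,\eps}\to\frac{\sqrt3\,c}\pi,\qquad\W_1(\bar\mu_{N,\eps},\sigma_c)\to0,
\]
for any choice of static minimizers. There are numbers $\delta_{N,\eps}$, independent of $T$ and $X^0$ and tending to zero in this limit, such that for $\eps\le\eps_0$ and $T\ge1$ every optimal pair satisfies
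\begin{equation}\label{eq:average}
\frac1T\int_0^T\Bigl(\W_1(\hat\mu,\sigma_c)^2+\int(\hat u+v)^2\,d\hat\mu\Bigr)dt\le C\,\frac{1+E(X^0)}T+\delta_{N,\eps}.
\end{equation}
The measure $\sigma_c$ is the optimal steady state of \eqref{eq:burgers} if and only if $\hat\eta\ge0$. Otherwise its radius and the limiting cost are strictly smaller than those for \eqref{eq:burgers}.
\end{theorem}

\begin{proof}
Lemma \ref{lem:disslimit}, applied to the constant trajectory $\bar\mu_{N,\eps}$, gives
\[
\kappa\,\W_1(\bar\mu_{N,\eps},\sigma_c)^2\le\lambda_{N,\eps}-\lambda_*+\omega(\eps).
\]
Together with Lemma \ref{lem:upper}, this proves both limits. Next we integrate the inequality of Lemma \ref{lem:disslimit} along an optimal trajectory. By Lemma \ref{lem:cheapgen} and $0\le\phi\le2c$, the left-hand side of \eqref{eq:average} is at most
\[
\frac1{\min\{1,\kappa\}}\Bigl(\frac{2c+C\,E(X^0)}T+\lambda_{N,\eps}-\lambda_*+\omega(\eps)\Bigr).
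\]
The last two statements follow from Lemma \ref{lem:c} and Remark \ref{rem:burgers}.
\end{proof}

Under (C) we have $c=1$, and the two theorems combine. For $1\le t\le T-2$,
\[
\W_1(\hat\mu(t),\sigma_1)\le C\,E(X^0)^{1/2}e^{-\min\{t,\,T-t\}/(2\mathcal C_0)}+\W_1(\bar\mu_{N,\eps},\sigma_1).
\]
The last term does not depend on $T$ or $X^0$, and it vanishes in the singular limit.

\subsection{Failure of the turnpike property}\label{sec:fail}

We finally show that Theorem \ref{thm:exp} does not extend to higher dimensions, and that (C) cannot simply be omitted. Consider \eqref{eq:ode} with $N<\infty$, $\psi_k\in\R^d$ and a bounded continuous kernel $P:\R^d\to\R^d$. We write the dynamics as $\psi'=F(\psi)+u$, use the scalar product $\frac1N\sum_k\psi_k\cdot\tilde\psi_k$, and define $E$, $\lambda$ and $\V$ as before. Optimal trajectories exist by the direct method.

We use a very weak notion of turnpike. Given an initial state, call a finite set $\mathcal Z\subset(\R^d)^N$ a \emph{steady turnpike} if there are optimal trajectories with horizons $T_n\to\infty$ for which the fraction of time spent outside any fixed neighbourhood of $\mathcal Z$ tends to zero. Finite sets allow for relabelling of the agents.

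\begin{lemma}\label{lem:nogo}
If $\limsup_{T\to\infty}\V(T)/T<\lambda$, there is no steady turnpike.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be a steady turnpike. Choose a smooth, compactly supported function $G$ with $\nabla G=F$ on $\mathcal Z$. Along every trajectory,
\[
f+2\frac d{dt}G(\psi)\ge\|\psi\|^2+2\langle\nabla G,F\rangle-\|\nabla G\|^2 .
\]
The right-hand side is continuous in $\psi$ and bounded below. On $\mathcal Z$ it equals $E\ge\lambda$. Averaging over $[0,T_n]$ gives $\liminf\V(T_n)/T_n\ge\lambda$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:fail}
Let $d\ge2$, and let $\eta$ be an even, bounded, continuous probability density on $\R^d$ with $\hat\eta\ge0$. Let $P=\eta_\eps e_1$, where $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$ and $e_1$ is the first unit vector. There is $\delta>0$ such that for all $\eps\le\delta$, all finite $N$ with $N\eps^d\ge1/\delta$ and all initial states,
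\[
\limsup_{T\to\infty}\frac{\V(T)}T\le\lambda_{N,\eps}-\delta .
\]
In particular, these problems have no steady turnpike.
\end{theorem}

\begin{proof}
Choose $R$ so that $\bar\rho=\sqrt{(R^2-|x|^2)_+/3}$ has mass one. This function minimizes $(|x|^2-R^2)\rho+\rho^3$ over $\rho\ge0$ at every point. So it minimizes $\int(|x|^2\rho+\rho^3)\,dx$ among probability densities. Let $\Lambda$ be the minimum. Below, $o(1)$ refers to $\eps\to0$ and $N\eps^d\to\infty$.

\emph{Step 1: $\lambda_{N,\eps}\ge\Lambda-o(1)$.} Let $\mu$ be any probability measure. Divide $\R^d$ into cubes $Q_j$ of side $h=\eps^{1/2}$, and put $m_j=\mu(Q_j)$ and $\rho=m_j/h^d$ on $Q_j$. We repeat the proof of \eqref{eq:CS} with $r=\eps^{-1/4}$ and the Lebesgue measure on the concentric cube of side $h+2r\eps$. This gives
\[
\int_{Q_j}\eta_\eps*\mu\,d\mu\ge(1-o(1))\frac{m_j^2}{h^d},
\]
uniformly in $j$ and $\mu$. By Jensen's inequality on each cube,
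\[
\int(\eta_\eps*\mu)^2d\mu\ge(1-o(1))\int\rho^3\,dx .
\]
Also $\int|x|^2\rho\,dx\le(1+h)\int|x|^2d\mu+d\,h(1+h)$. The claim follows.

\emph{Step 2: a circulating flow.} Let $\chi\ge0$ be smooth and not identically zero, with compact support in $\{|x|<R,\ x_2>0\}$. The field $J=(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ is divergence free, and
\[
\int\bar\rho J_1\,dx=-\int\chi\,\partial_2\bar\rho\,dx>0 .
\]
The flow of the smooth field $w=sJ/\bar\rho$ preserves $\bar\rho$. We fix $s>0$ so small that
\[
\Lambda':=\int\bigl(|x|^2+|w-\bar\rho e_1|^2\bigr)\bar\rho\,dx=\Lambda-2s\int\bar\rho J_1\,dx+s^2\int\frac{|J|^2}{\bar\rho}\,dx<\Lambda .
\]

\emph{Step 3: particles.} Draw $N$ independent points with law $\bar\rho$ and move them with the flow of $w$. At each time the positions $Y_k$ are independent with law $\bar\rho$. The required controls are $u_k=w(Y_k)-\xi_ke_1$, where $\xi_k=\frac1N\sum_i\eta_\eps(Y_i-Y_k)$. Given $Y_k$, the variable $\xi_k$ has mean
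\[
\Bigl(1-\frac1N\Bigr)(\eta_\eps*\bar\rho)(Y_k)+\frac{\eta(0)}{N\eps^d}
\]
and variance at most $\|\eta\|_\infty\|\bar\rho\|_\infty/(N\eps^d)$. Since $\eta_\eps*\bar\rho\to\bar\rho$ uniformly, $\xi_k-\bar\rho(Y_k)$ tends to zero in mean square. So the expected running cost, which does not depend on time, is $\Lambda'+o(1)$.

For each $T>1$, some realization therefore has cost at most $(T-1)(\Lambda'+o(1))$ on $[1,T]$. Its starting points lie in the ball of radius $R$, so they can be reached during $[0,1]$ at a cost bounded independently of $T$. Hence $\limsup_T\V(T)/T\le\Lambda'+o(1)$. Step 1 and Lemma \ref{lem:nogo} complete the proof.
\end{proof}

\begin{remark}
The pair $(\bar\rho,\,w-P*\bar\rho)$ is a time-independent solution of the mean-field equation, and Step 1 applies to all measures. Thus the two static problems distinguished in \cite[Section 1]{BCST}, one with zero velocity and one with divergence-free flux, have different values here for small $\eps$.
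\end{remark}

\begin{remark}
On the line, (P) alone does not give a steady turnpike for fixed $\eps$. Let $N=2$ and $P(x)=(\sqrt{(4-x^2)_+}-1)_+$. A common dilation of states and controls normalizes the mass of $P$ and multiplies all costs by a constant. With $\psi_{1,2}=m\mp s$ and $g(s)=\max\{\sqrt{(1-s^2)_+},\frac12\}$, we have
\[
f=m^2+s^2+(m'-g(s))^2+(s')^2,\qquad\lambda=1 .
\]
For small $\alpha$, the periodic trajectory $s=\frac45+\alpha\cos\frac t2$, $m=-\frac\alpha2\sin\frac t2$ has running cost $1+m^2+(m')^2+(s')^2-2m'g(s)$. Since $g'(\frac45)=-\frac43$, its average is
\[
1+\Bigl(\frac18+\frac1{32}+\frac18-\frac13\Bigr)\alpha^2+O(\alpha^3)=1-\frac5{96}\alpha^2+O(\alpha^3),
\]
and Lemma \ref{lem:nogo} applies.
\end{remark}

\section{Conclusion}

When the kernel in the model of \cite{GHS} is a mollifier on the line that satisfies (P), the consensus turnpike is replaced in the singular limit by a semicircle law. The formal Burgers limit predicts this law correctly only for positive definite kernels. Under the convexity condition (C), the turnpike is exponential at every level of description, with a rate independent of the number of agents and of the width of the kernel. We do not claim that this rate is sharp. In higher dimensions, for narrow positive definite kernels and many agents, there is no steady particle turnpike. Whether the density then approaches a stationary circulating state remains open, as does the case of one-sided kernels.

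\end{document}
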